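\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\offdiag}{offdiag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A short proof of robust recovery for randomized simultaneous diagonalization by congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric matrices $A_1,\ldots,A_d$ are simultaneously diagonalizable by congruence (SDC) when a single invertible matrix $X$ makes all $X^TA_kX$ diagonal. He and Kressner showed that diagonalizing two random linear combinations of an $\epsilon$-perturbed regular SDC family leaves, with high probability, an off-diagonal error $\Ocal(\epsilon)$ in the whole family. This note gives a short, self-contained proof of their two main theorems, for regular and for positive definite families. The perturbation theory of deflating subspaces is replaced by one residual estimate, and the probabilistic part reduces to a $2\times2$ determinant. The same proof removes the regularity assumption and makes the second-order term explicit. It also improves the dependence on the failure probability $\delta$ for regular families from $\delta^{-2}$ to the optimal $\delta^{-1}$, which they had left open. In one degenerate case the positive definite theorem needs a correction, and we prove the sharp corrected form.
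\end{abstract}

\section{Introduction}

Let $A_1,\ldots,A_d\in\R^{n\times n}$, $d\ge2$, be symmetric and \emph{simultaneously diagonalizable by congruence} (SDC), so that all $X^TA_kX$ are diagonal for some invertible $X$. In applications such as blind source separation, only noisy versions
\[
\tilde A_k=A_k+\epsilon E_k,\qquad \|E_1\|_F^2+\cdots+\|E_d\|_F^2=1,
\]
are available. We write $A(\nu)=\sum_k\nu_kA_k$ for $\nu\in\R^d$, and likewise $\tilde A(\nu)$ and $E(\nu)$. The randomized SDC algorithm (RSDC) of He and Kressner~\cite{HK} picks $\mu,\theta\in\R^d$ and computes an invertible real matrix $\tilde X$ for which $\tilde X^T\tilde A(\mu)\tilde X$ and $\tilde X^T\tilde A(\theta)\tilde X$ are diagonal. We call every such $\tilde X$ an \emph{output} and measure its quality by
\[
\err(\tilde X):=\frac1{\|\tilde X\|_2^2}\Big(\sum_{k=1}^d\big\|\offdiag(\tilde X^T\tilde A_k\tilde X)\big\|_F^2\Big)^{1/2},
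\]
where $\offdiag$ denotes the off-diagonal part. As in~\cite{HK}, all bounds concern every output and do not assert that one exists. Other uses of random linear combinations are surveyed in~\cite{EKN}.

The two main theorems of~\cite{HK} involve the number $m\le n$ of distinct eigenvalue vectors of the family; the definitions are recalled in Section~\ref{sec:prelim}. Let $R>0$. For a regular family and independent standard Gaussian vectors $\mu,\theta$, Theorem~14 of~\cite{HK} states that
\begin{equation}\label{eq:HKreg}
\Prob\big(\err(\tilde X)\le(R^2+1)\epsilon+\Ocal(\epsilon^2)\big)\ge1-\sqrt{\frac{10}{\pi}}\,\frac{m^{3/2}d^{3/4}}{R}.
\end{equation}
For a positive definite family, Gaussian $\mu$ and $\theta=[1/d,\ldots,1/d]^T$, Theorem~15 states that
\begin{equation}\label{eq:HKpd}
\Prob\big(\err(\tilde X)\le(1+R)\epsilon+\Ocal(\epsilon^2)\big)\ge1-\frac3{\sqrt{2\pi}}\,\frac{d^2m(m-1)}{R}.
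\end{equation}
The proof in~\cite{HK}, the only one we know of, imports a first-order expansion of deflating subspaces and adapts it to congruences (Lemmas~9 and~10 there). It then matches blocks of $\tilde X$ with the perturbed subspaces and tracks the changes of basis (Theorem~11). Finally, it estimates three random spectral quantities (Lemmas~12 and~13).

In this note, we fix a position $i\ne j$ and study the vector $r_{ij}\in\R^d$ formed by the $(i,j)$ entries of all $d$ transformed matrices. By construction, $r_{ij}$ is orthogonal to $\mu$ and $\theta$. A residual estimate shows that it is also within $\Ocal(\epsilon)$ of a plane spanned by two eigenvalue vectors. With high probability, no direction in such a plane is nearly orthogonal to $\Span(\mu,\theta)$, and so $r_{ij}$ is small. No expansion and no perturbation theorem is needed.

Theorems~\ref{thm:general} and~\ref{thm:pd} below, which result from this argument, are stronger than~\eqref{eq:HKreg} and~\eqref{eq:HKpd}. At failure probability $\delta$, the coefficient of $\epsilon$ becomes $\Ocal(m^2d\,\delta^{-1})$ in both cases, in place of $\Ocal(m^3d^{3/2}\delta^{-2})$ and $\Ocal(m^2d^2\delta^{-1})$. The rate $\delta^{-1}$ for regular families was observed empirically and left open in~\cite[Section~4.3]{HK}. The only exception is~\eqref{eq:HKpd} with $m=1$, $d\ge3$ and $R<\sqrt d-1$. For these parameters the statement is false, as Example~\ref{ex:m1} shows.

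\subsection{Connection with earlier analyses}

We keep the overall plan of~\cite{HKjd,HK}: a deterministic bound, followed by an anti-concentration estimate of the type given by Dixon~\cite{Dixon} and a union bound over pairs. The view of a pencil as a projection of the eigenvalue vectors onto a plane comes from work on tensor decompositions~\cite{BBV,EVD}. The role of their pairwise angles in the sensitivity of SDC was identified by Afsari~\cite{Afsari}. Lemma~\ref{lem:residual} is a version of the classical residual argument behind the Bauer--Fike and Davis--Kahan theorems~\cite{BF,DK}. That errors in the two arguments of a bilinear form multiply is familiar from two-sided Rayleigh quotients; see~\cite{HKP} for joint eigenvalues. Our contribution is to combine these ingredients through the vectors $r_{ij}$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation. The complete proof is in Section~\ref{sec:robust}. Section~\ref{sec:sharp}, which the proof does not use, contains two examples on sharpness.

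\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm and $(A_1,\ldots,A_d)$ is an SDC family whose members are not all zero. Fix an invertible $X$ with diagonal $D_k=X^TA_kX$, and define the \emph{eigenvalue vectors} $\xi_p=[D_1(p,p),\ldots,D_d(p,p)]^T$. Thus
\begin{equation}\label{eq:diag}
X^TA(\nu)X=\diag\big(\inner{\nu}{\xi_1},\ldots,\inner{\nu}{\xi_n}\big),\qquad\nu\in\R^d.
\end{equation}
We scale and order the columns of $X$ so that $\xi_1,\ldots,\xi_s$ are unit vectors and the remaining ones vanish. From now on, \emph{the indices $p,q$ range over $1,\ldots,s$}.

In the terminology of~\cite{HK}, the family is \emph{regular} if some $A(\nu)$ is invertible, which means $s=n$. It is \emph{positive definite} (PD) if $A(\nu)$ is positive definite whenever $\nu$ has positive entries. By~\eqref{eq:diag}, all $\xi_p$ then have nonnegative entries.

Let $m$ be the number of distinct lines $\Span(\xi_p)$. For regular families this agrees with~\cite{HK}, where $m$ counts the distinct vectors $\xi_p/\inner{\theta}{\xi_p}$. Let $\gamma>0$ be the smallest sine of an angle between two distinct lines, with $\gamma=1$ if $m=1$. The constant
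\[
C:=4\|X\|_2^2/\gamma^2
\]
involves only the unperturbed family and will affect only second-order terms. We will use that nonzero vectors $u,v$ satisfy
\begin{equation}\label{eq:sine}
\|u\|\sin\angle(u,v)=\min_{t\in\R}\|u-tv\|.
\end{equation}

\section{Robust recovery}\label{sec:robust}

Let $\mu,\theta$ be linearly independent, as they almost surely are in both main theorems. Let $P$ be the orthogonal projector onto $\mathcal W=\Span(\mu,\theta)$. The analysis rests on a single condition, with a parameter $\rho\ge1$:
\begin{equation}\label{eq:cond}
\|\ell\|\le\rho\,\|P\ell\|\qquad\text{for all $p,q$ and all }\ell\in\Span(\xi_p,\xi_q).
\end{equation}

\subsection{A structural bound}

We first show that each column of an output is concentrated, in the basis $X$, on the coordinates belonging to one of the $m$ lines.

\begin{lemma}\label{lem:residual}
Assume~\eqref{eq:cond}. Let $x$ be a column of an output $\tilde X$ and let $z=X^{-1}x$. Then there is an index $p$ such that
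\[
\sum_{q:\ \xi_q\ne\pm\xi_p}z_q^2\le C\rho^2\epsilon^2\sum_{k=1}^d\|E_kx\|^2.
\]
\end{lemma}

\begin{proof}
The linear function $\nu\mapsto x^T\tilde A(\nu)x$ vanishes at some unit vector $\nu$ of the plane $\mathcal W$. As $\tilde X^T\tilde A(\nu)\tilde X$ is diagonal, its whole column $\tilde X^T\tilde A(\nu)x$ is then zero. Hence $\tilde A(\nu)x=0$, and so $X^TA(\nu)Xz=-\epsilon X^TE(\nu)x$. By~\eqref{eq:diag} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:res}
\sum_q\inner{\nu}{\xi_q}^2z_q^2\le\epsilon^2\|X\|_2^2\sum_{k=1}^d\|E_kx\|^2.
\end{equation}
Choose $p$ to minimize $|\inner{\nu}{\xi_p}|$, and let $\xi_q\ne\pm\xi_p$. By~\eqref{eq:cond}, $P$ maps the plane $\Span(\xi_p,\xi_q)$ bijectively onto $\mathcal W$, and $\nu=P\ell$ for some $\ell=\alpha\xi_p+\beta\xi_q$ with $\|\ell\|\le\rho$. By~\eqref{eq:sine}, $|\alpha|,|\beta|\le\rho/\gamma$. Therefore
\[
1=\inner{\nu}{\ell}=\alpha\inner{\nu}{\xi_p}+\beta\inner{\nu}{\xi_q}\le\frac{2\rho}{\gamma}\,|\inner{\nu}{\xi_q}|.
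\]
Inserting this lower bound into~\eqref{eq:res} proves the claim.
\end{proof}

\begin{theorem}[Structural bound]\label{thm:structural}
Assume~\eqref{eq:cond}. Then, for every $\epsilon\ge0$, all $E_k$ with $\sum_k\|E_k\|_F^2=1$, and every output $\tilde X$,
\begin{equation}\label{eq:bound}
\err(\tilde X)\le\rho\,\epsilon+C\rho^3\epsilon^2.
\end{equation}
\end{theorem}

\begin{proof}
Scale $\tilde X=[x_1,\ldots,x_n]$ so that $\|\tilde X\|_2=1$, and set $Z=X^{-1}\tilde X$. Define
\[
r_{ij}=\big[x_i^T\tilde A_kx_j\big]_{k=1}^d,\qquad e_{ij}=\big[x_i^TE_kx_j\big]_{k=1}^d,\qquad w_i=\Big(\sum_k\|E_kx_i\|^2\Big)^{1/2}.
\]
Then $\err(\tilde X)^2=\sum_{i\ne j}\|r_{ij}\|^2$, while
\begin{equation}\label{eq:sums}
\sum_{i,j}\|e_{ij}\|^2=\sum_k\|\tilde X^TE_k\tilde X\|_F^2\le1,\qquad\sum_iw_i^2=\sum_k\|E_k\tilde X\|_F^2\le1.
\end{equation}

Fix $i\ne j$, and let $p(i),p(j)$ be the indices that Lemma~\ref{lem:residual} provides for $x_i,x_j$. From $\tilde X^TA_k\tilde X=Z^TD_kZ$ we get
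\[
r_{ij}=\sum_qz_{qi}z_{qj}\,\xi_q+\epsilon e_{ij}.
\]
Let $\ell\in\Span(\xi_{p(i)},\xi_{p(j)})$ be the sum of the terms with $\xi_q\in\{\pm\xi_{p(i)},\pm\xi_{p(j)}\}$. In the other terms, Lemma~\ref{lem:residual} controls both $z_{qi}$ and $z_{qj}$. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{eq:near}
\|r_{ij}-\ell\|\le\epsilon\|e_{ij}\|+C\rho^2\epsilon^2w_iw_j.
\end{equation}

Because $\tilde X$ is an output, $r_{ij}$ is orthogonal to $\mu$ and $\theta$, that is, $Pr_{ij}=0$. Hence $\|\ell-tr_{ij}\|\ge\|P\ell\|\ge\|\ell\|/\rho$ for all $t\in\R$. If $\ell$ and $r_{ij}$ are nonzero, \eqref{eq:sine} shows that $\sin\angle(\ell,r_{ij})\ge1/\rho$. Applying~\eqref{eq:sine} again, with the two vectors exchanged, yields
\begin{equation}\label{eq:transversal}
\|r_{ij}\|\le\rho\,\|r_{ij}-\ell\|.
\end{equation}
This is also true if one of the vectors is zero. Now combine~\eqref{eq:transversal} with~\eqref{eq:near} and take the Euclidean norm over all $i\ne j$. The triangle inequality and~\eqref{eq:sums} give~\eqref{eq:bound}.
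\end{proof}

\subsection{Probabilistic bounds}

It remains to show that~\eqref{eq:cond} is likely to hold. It suffices to check its inequality on at most
\[
N:=\max\{1,\,m(m-1)/2\}
\]
fixed planes. For $m\ge2$, these are the planes spanned by two of the $m$ lines. For $m=1$, any plane containing $\xi_1$ will do. The following lemma treats one plane.

\begin{lemma}\label{lem:plane}
Fix a two-dimensional subspace $\mathcal L\subseteq\R^d$ and a vector $\theta$ whose orthogonal projection $\theta_{\mathcal L}$ onto $\mathcal L$ is nonzero. For $\mu\sim\mathcal N(0,I_d)$,
\[
\Prob\big(\|\ell\|>\rho\|P\ell\|\text{ for some }\ell\in\mathcal L\big)\le\frac{\sqrt d}{\rho}\cdot\frac{\|\theta\|}{\|\theta_{\mathcal L}\|}.
\]
\end{lemma}

\begin{proof}
Let $U=[u_1,u_2]$ be an orthonormal basis of $\mathcal L$ with $u_1=\theta_{\mathcal L}/\|\theta_{\mathcal L}\|$. Then $U^T[\theta,\mu]$ is triangular, with diagonal entries $\|\theta_{\mathcal L}\|$ and $g:=\inner{u_2}{\mu}$. In the thin QR factorization $[\theta,\mu]=QT$ we have $|\det T|\le\|\theta\|\|\mu\|$. Both singular values of the $2\times2$ matrix $Q^TU$ are at most $1$, so
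\[
\min_{0\ne\ell\in\mathcal L}\frac{\|P\ell\|}{\|\ell\|}=\sigma_{\min}(Q^TU)\ge|\det(Q^TU)|\ge\frac{\|\theta_{\mathcal L}\|}{\|\theta\|}\cdot\frac{|g|}{\|\mu\|}.
\]
It therefore suffices to show $\Prob(|g|<t\|\mu\|)\le\sqrt d\,t$ for $t=\|\theta\|/(\rho\|\theta_{\mathcal L}\|)$, and we may assume $t^2<1/d$. The vector $\mu'=\mu-gu_2$ is independent of $g$ and satisfies $\mathbb E\|\mu'\|\le\sqrt{d-1}$. As the density of $g$ is below $1/2$,
\[
\Prob\big(|g|<t\|\mu\|\big)=\Prob\Big(|g|<\frac{t\|\mu'\|}{\sqrt{1-t^2}}\Big)\le t\sqrt{\frac{d-1}{1-t^2}}\le\sqrt d\,t.\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem for general families]\label{thm:general}
Let the family be SDC, not necessarily regular. Let $\mu,\theta\sim\mathcal N(0,I_d)$ be independent and $\rho\ge1$. With probability at least $1-2dN/\rho$, the bound
\[
\err(\tilde X)\le\rho\,\epsilon+C\rho^3\epsilon^2
\]
holds for all $\epsilon\ge0$ and all outputs $\tilde X$. In particular, \eqref{eq:HKreg} holds for every $R>0$.
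\end{theorem}

\begin{proof}
For a fixed plane $\mathcal L$, the vectors $\theta_{\mathcal L}$ and $\theta-\theta_{\mathcal L}$ are independent, and $\mathbb E\|\theta_{\mathcal L}\|^{-1}=\int_0^\infty e^{-t^2/2}\,\mathrm dt=\sqrt{\pi/2}$. Hence
\[
\mathbb E\frac{\|\theta\|}{\|\theta_{\mathcal L}\|}\le1+\mathbb E\frac{\|\theta-\theta_{\mathcal L}\|}{\|\theta_{\mathcal L}\|}\le1+\sqrt{\pi(d-2)/2}\le2\sqrt d.
\]
Apply Lemma~\ref{lem:plane} conditionally on $\theta$, take expectations, and sum over the planes. This shows that~\eqref{eq:cond} fails with probability at most $2dN/\rho$, and Theorem~\ref{thm:structural} gives the first claim. For $\rho=R^2+1$, the failure probability is at most $\min\{1,2dm^2/R^2\}\le\sqrt{2d}\,m/R$, which is smaller than the one in~\eqref{eq:HKreg}.
\end{proof}

\begin{theorem}[Main theorem for PD families]\label{thm:pd}
Let the family be SDC and PD. Let $\mu\sim\mathcal N(0,I_d)$, $\theta=[1/d,\ldots,1/d]^T$ and $\rho\ge1$; if $m=1$, let $\rho\ge\sqrt d$. With probability at least $1-dm(m-1)/(2\rho)$, the bound
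\[
\err(\tilde X)\le\rho\,\epsilon+C\rho^3\epsilon^2
\]
holds for all $\epsilon\ge0$ and all outputs $\tilde X$. Moreover, \eqref{eq:HKpd} holds for every $R>0$, except when $m=1$, $d\ge3$ and $R<\sqrt d-1$.
\end{theorem}

\begin{proof}
Each $\xi_p$ is a nonnegative unit vector, so
\[
\inner{\theta}{\xi_p}/\|\theta\|=\|\xi_p\|_1/\sqrt d\ge1/\sqrt d.
\]
Thus $\|\theta\|/\|\theta_{\mathcal L}\|\le\sqrt d$ for every plane $\mathcal L$ containing some $\xi_p$. For $m\ge2$, Lemma~\ref{lem:plane} and the union bound show that~\eqref{eq:cond} fails with probability at most $dN/\rho$. For $m=1$, the displayed inequality gives $\|P\xi_1\|\ge1/\sqrt d$, so~\eqref{eq:cond} holds almost surely. Theorem~\ref{thm:structural} now gives the first claim, and~\eqref{eq:HKpd} follows with $\rho=1+R$. No restriction on $R$ is needed for $d=2$, because then $\mathcal W=\R^2$ and $\err(\tilde X)=0$ almost surely.
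\end{proof}

\begin{remark}
The coefficient $C\rho^3$ does not depend on $\mu,\theta,E_k$ or $\tilde X$. We have therefore obtained~\eqref{eq:HKreg} and~\eqref{eq:HKpd} with a deterministic $\Ocal(\epsilon^2)$ term. Taking $\epsilon=0$ and $\rho\to\infty$ in Theorem~\ref{thm:general} also proves the exact recovery theorem~\cite[Theorem~7]{HK}: for almost every $(\mu,\theta)$, each output diagonalizes the entire unperturbed family.
\end{remark}

\section{Sharpness}\label{sec:sharp}

Both examples have $n=2$ and use the vector $r_{12}$ from the proof of Theorem~\ref{thm:structural}, together with the matrices
\[
F=\frac1{\sqrt2}\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad G=\frac1{\sqrt2}\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
By symmetry, $\err(\tilde X)=\sqrt2\,\|r_{12}\|/\|\tilde X\|_2^2$.

\begin{example}[The rate $\delta^{-1}$ is optimal]
Let $d=3$, $A_1=\diag(1,0)$, $A_2=\diag(0,1)$, $A_3=0$, and $(E_1,E_2,E_3)=(0,0,F)$. For independent Gaussian $\mu,\theta$, the pair $(A(\mu),A(\theta))$ almost surely has two distinct real eigenvalues. For small $\epsilon$, the eigenvectors of the perturbed symmetric pair then form an output $\tilde X$, with $\tilde X\to I$ as $\epsilon\to0$. The vector $r_{12}$ is a multiple of the unit normal $\omega$ of $\mathcal W$, and its third entry is $\epsilon x_1^TFx_2=\epsilon/\sqrt2+o(\epsilon)$. Hence $\err(\tilde X)/\epsilon\to1/|\omega_3|$. As $|\omega_3|$ is uniformly distributed on $[0,1]$, this limit exceeds $1/\delta$ with probability exactly $\delta$, for every $\delta\in(0,1)$.
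\end{example}

\begin{example}[The exception in Theorem~\ref{thm:pd} is necessary]\label{ex:m1}
Let $d\ge3$ and $0<R<\sqrt d-1$. The family $A_1=I$, $A_2=\cdots=A_d=0$ is PD with $m=1$, so~\eqref{eq:HKpd} asserts probability one. Choose $a,b>0$ with $a^2+b^2=1$ and $a\sqrt d>1+R$. The vectors
\[
u=[1-d,1,\ldots,1]^T/\sqrt{d-1},\qquad v=[0,1,-1,0,\ldots,0]^T/\sqrt2
\]
are orthogonal to each other and to $\theta=[1/d,\ldots,1/d]^T$, and $\|u\|=\sqrt d$. Put $H_k=au_kF+bv_kG$. Take $E_1=0$ and $E_k=H_k$ for $k\ge2$, so that $\sum_k\|E_k\|_F^2=1$. With $B=I-\epsilon H_1$, we have
\[
\tilde A(\nu)=\nu_1B+\epsilon H(\nu)\quad\text{for all }\nu,\qquad\tilde A(\theta)=B/d.
\]
For small $\epsilon$, an output is $\tilde X=B^{-1/2}Q_\epsilon$, where the orthogonal matrix $Q_\epsilon$ diagonalizes $B^{-1/2}H(\mu)B^{-1/2}$. Since $x_1^TBx_2=0$,
\[
r_{12}=\epsilon a\,(x_1^TFx_2)\,u+\epsilon b\,(x_1^TGx_2)\,v,\qquad\|r_{12}\|\ge\epsilon a\sqrt d\,|x_1^TFx_2|.
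\]
For $\mu$ near $v$, the matrix $H(\mu)$ is near $bG$. It thus has simple eigenvalues and an orthogonal eigenvector matrix $[y_1,y_2]$ near $I$, and we can choose $Q_\epsilon\to[y_1,y_2]$ as $\epsilon\to0$. Consequently,
\[
\liminf_{\epsilon\to0}\frac{\err(\tilde X)}{\epsilon}\ge a\sqrt d\cdot\sqrt2\,|y_1^TFy_2|>1+R
\]
for all $\mu$ in a neighborhood of $v$. This event has positive probability, which contradicts~\eqref{eq:HKpd}.
\end{example}

The discrepancy comes from the step $R_0+dR_0+d\le3dR_0$ in the proof of~\cite[Theorem~15]{HK}, which requires $R_0\ge d/(2d-1)$. For $m\ge2$ this is harmless, because the probability bound is vacuous for smaller $R_0$.

\section{Conclusions}

Exact and robust recovery of RSDC both follow from one condition: the projection onto $\Span(\mu,\theta)$ must not nearly collapse the span of any two eigenvalue vectors. Regularity plays no role, and positive definiteness serves only to provide a good deterministic choice of $\theta$. The second-order term in~\eqref{eq:bound} still depends on $\|X\|_2$ and $\gamma$. We do not know whether this dependence can be removed, as it can for orthogonal joint diagonalization~\cite{HKjd}.

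\begin{thebibliography}{10}

\bibitem{Afsari}
B.~Afsari.
Sensitivity analysis for the problem of matrix joint diagonalization.
\emph{SIAM J. Matrix Anal. Appl.}, 30(3):1148--1171, 2008.

\bibitem{BF}
F.~L. Bauer and C.~T. Fike.
Norms and exclusion theorems.
\emph{Numer. Math.}, 2:137--141, 1960.

\bibitem{BBV}
C.~Beltr\'an, P.~Breiding, and N.~Vannieuwenhoven.
Pencil-based algorithms for tensor rank decomposition are not stable.
\emph{SIAM J. Matrix Anal. Appl.}, 40(2):739--773, 2019.

\bibitem{DK}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation.~III.
\emph{SIAM J. Numer. Anal.}, 7(1):1--46, 1970.

\bibitem{Dixon}
J.~D. Dixon.
Estimating extremal eigenvalues and condition numbers of matrices.
\emph{SIAM J. Numer. Anal.}, 20(4):812--814, 1983.

\bibitem{EKN}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa.
Randomized algorithms in numerical linear algebra for scientific computing.
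arXiv:2610.38157, 2026.

\bibitem{EVD}
E.~Evert, M.~Vandecappelle, and L.~De~Lathauwer.
A recursive eigenspace computation for the canonical polyadic decomposition.
\emph{SIAM J. Matrix Anal. Appl.}, 43(1):274--300, 2022.

\bibitem{HKjd}
H.~He and D.~Kressner.
Randomized joint diagonalization of symmetric matrices.
\emph{SIAM J. Matrix Anal. Appl.}, 45(1):661--684, 2024.

\bibitem{HK}
H.~He and D.~Kressner.
A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence.
arXiv:2402.16557, 2024.

\bibitem{HKP}
H.~He, D.~Kressner, and B.~Plestenjak.
Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding.
arXiv:2409.00500, 2024.

\end{thebibliography}

\end{document}
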